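# Model averaging over all subsets of adjacency powers for covariance matrices with a network structure

Claude

*Autonomous unpublished manuscript*

**Summary:** We study Mallows-type averaging of covariance estimators built from subsets of the powers $A^0,\dots,A^d$ of a $p\times p$ adjacency matrix, and prove asymptotic optimality under a condition that does not involve the number of candidates. We assume a response generated by independent sub-Gaussian innovations, a covariance matrix diagonalized by the eigenvectors of $A$ with eigenvalues bounded away from zero and infinity, and either normality or delocalized eigenvectors. Apart from a bounded number of outliers, the spectrum of $A$ must fill a symmetric interval finely enough for polynomials of degree $d$. It then suffices that the oracle risk grow faster than $p^{1/3}\log^{10/3}p$, or faster than $\log^6p$ if the number of nonzero weights is bounded. The second rate cannot be lowered below $\log p$. The results hold for a modified penalty, and for the usual penalty under a leverage condition when one candidate contains the others. The main step shows that, under the spectral condition, all the subset projections are approximated within $1/p$ by $\exp\{O(\log^3p)\}$ of them.

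**Keywords:** *Asymptotic optimality, covariance regression network model, Mallows criterion, metric entropy, model averaging, Müntz spaces.*

**JEL codes:** *C13, C52.*

## 1. INTRODUCTION

Covariance estimates are needed in many decision problems, portfolio choice being the classical example (Markowitz, 1952). When $p$ responses are observed only once, their covariance matrix $\Sigma$ can be estimated only with outside information, such as a network linking the units. Lan et al. (2018) modelled $\Sigma$ as a polynomial in the adjacency matrix $A$. Zhu, Zhang, Ma and Zou (2021), henceforth ZZMZ, fitted $M$ models, each using a subset of the powers of $A$, and weighted them by a Mallows criterion. Their main result says that this model average covariance (MAC) estimator has asymptotically the same loss as the best infeasible average.

The natural candidate set, and the one used in their numerical work, consists of all $M=2^d$ subsets of $\{A^1,\dots,A^d\}$, each with an intercept. Let $\xi_p$ be the smallest Frobenius risk of an average. Their Theorems 3.1 and 3.2 require $\xi_p$ to exceed a fixed power of $M$. Since $\xi_p=O(p)$, they cover all subsets only when $d=O(\log p)$. With dependent errors they also require $d/\xi_p\to0$, which makes the variance of every candidate negligible.

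The regression theory begun by Hansen (2007) and Wan et al. (2010) has since advanced. Zhang (2021) obtained optimality when $M^2/\xi_p\to0$. For i.i.d. sub-Gaussian errors of known variance, Peng (2026) proved that the excess loss is of order $M$ for $M\le\sqrt p$ and $\{p\log(eM/\sqrt p)\}^{1/2}$ beyond, and that these rates are minimax over collections of affine estimators. Even competing with the best single candidate costs $\log M$ in the worst case (Bellec, 2018). For all subsets with $d\gg\log p$, these remainders are $\sqrt{pd}$ and $d$. Polylogarithmic remainders are known for nested models (Peng et al., 2025). For all subsets of an orthogonal design, the oracle risk cannot be attained uniformly (Peng, 2025), although Cui and Yang (2026) attain a sample-split oracle under restrictions on the signal.

In this paper, we show that subsets of powers escape these worst-case bounds. For a sub-Gaussian response and under the spectral and delocalization conditions of Section 3, with a bounded number of outlying eigenvalues, optimality holds whenever
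$$
\xi_p\gg\log^6p+\min\{N\log^5p,\ B_p^{1/3}\log^{10/3}p\}. \tag{1.1}
$$
Here $N\le M$ is the permitted number of nonzero weights. The quantity $B_p=O(p)$ is the squared bias of the part common to all candidates plus the rank of the design. Condition (1.1) allows $\xi_p$ to be far smaller than both $\log M$ and $d$. On a cycle it allows $M$ to be exponential in $p$.

The reason is a deterministic approximation theorem, which we believe is new. Under the spectral condition, the projections onto the spans of subsets of powers have operator-norm entropy $O(\log^3p)$ at accuracy $1/p$. The closest result we know is the low numerical rank of real Vandermonde matrices (Beckermann and Townsend, 2017). That result concerns the design matrix. It does not control the projections, which give full weight to the directions with tiny singular values.

Section 2 defines the estimator and Section 3 states its optimality. Section 4 gives the approximation theorem, Section 5 treats examples, and Section 6 concludes. All proofs are in the Appendix.

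## 2. MODEL SET-UP AND ESTIMATION

### 2.1. Covariance regression network model

Let $A=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^T$ be the normalized adjacency matrix, with $U$ orthogonal and $|\lambda_j|\le1$. We observe one centred vector $Y$ with covariance matrix
$$\Sigma=U\operatorname{diag}(\mu)U^T .$$
This includes polynomials in $A$ of every degree. Put $V_j=(U^TY)_j^2$. Then $V=\mu+\epsilon$ with $E\epsilon=0$, and we write $\Omega=\operatorname{var}(\epsilon)$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

### 2.2. Candidate models and estimation

The candidates are arbitrary sets $S_1,\dots,S_M\subset\{0,\dots,d\}$, all containing a base set $S_0$. ZZMZ take $S_0=\{0\}$. For any set $S$, let $P_S$ be the orthogonal projection onto the span of the vectors $(\lambda_1^s,\dots,\lambda_p^s)^T$, $s\in S$.

Write $P_m=P_{S_m}$ and $k_m=\operatorname{rank}P_m$. Let $r\le d+1$ be the dimension of the sum of the candidate spaces, and let $\rho$ be the largest diagonal entry of any $P_m$. The $m$th estimator is $\widehat\Sigma_m=U\operatorname{diag}(P_mV)U^T$.

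### 2.3. Model averaging and weight choice criterion

For $1\le N\le M$, let $\widetilde{\mathcal H}_p(N)$ be the set of probability vectors in $\mathbf R^M$ with at most $N$ nonzero entries. Put $P(w)=\sum_mw_mP_m$ and $\widehat\Sigma(w)=\sum_mw_m\widehat\Sigma_m$. Let $\mathcal H_p(N)$ be the part of $\widetilde{\mathcal H}_p(N)$ on which $\widehat\Sigma(w)$ is positive-definite.

The choice $N=M$ gives the weight set of ZZMZ, and $N=1$ gives model selection. The discrete weight set of Hansen (2007) with step $1/N$ lies in $\widetilde{\mathcal H}_p(N)$.

With the bias vector $e(w)=\{I-P(w)\}\mu$, the loss and risk are
$$
L_p(w)=\|\widehat\Sigma(w)-\Sigma\|_F^2=\|P(w)V-\mu\|^2,\qquad
R_p(w)=\|e(w)\|^2+\operatorname{tr}\{P(w)^2\Omega\}.
$$
The criterion is
$$
\widehat C_p(w)=\|V-P(w)V\|^2+2\operatorname{tr}\{P(w)\check\Omega\},
$$
where $\check\Omega$ is one of
$$
\widetilde\Omega=\tfrac23\operatorname{diag}(V_j^2),\qquad
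\widehat\Omega=\operatorname{diag}\{(V-P_*V)_j^2\},
$$
and $P_*$ is the projection of the largest candidate. The second choice gives the criterion of ZZMZ. The first needs no pilot fit and is unbiased under normality.

Because $\mathcal H_p(N)$ need not be closed, we let $\widehat w$ be any measurable choice in it with $\widehat C_p(\widehat w)\le\inf_{\mathcal H_p(N)}\widehat C_p+1$.

## 3. ASYMPTOTIC OPTIMALITY

Limits are taken as $p\to\infty$, and $\ell=\log p$. The quantities $d,M,N$ and the parameters $b,J,x_o$ below may vary with $p$. Let $\xi_p=\inf_{w\in\widetilde{\mathcal H}_p(N)}R_p(w)$.

### 3.1. Optimality with any number of candidate models

**CONDITION (D.1)** *With probability tending to one, some $\widehat\Sigma_m$ is positive-definite.*

**CONDITION (D.2)** *$Y=\Sigma^{1/2}Z$, where the $Z_i$ are independent with mean zero and variance one. For a constant $K$, we have $E\exp(Z_i^2/K^2)\le2$ and $K^{-1}\le\mu_j\le K$ for all $i,j$.*

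**CONDITION (D.3)** *There are a constant $c$, a number $b\in[1/p,1]$ and points $x_1,\dots,x_J\in[-1,1]\setminus[-b,b]$, with $0\le J\le p$, such that every polynomial $f$ of degree at most $d$ satisfies*
$$
p^{-c}\|f\|_*\le\|f(A)\|_F\le p^c\|f\|_*,\qquad
\|f\|_*^2=\frac1{2b}\int_{-b}^bf(x)^2dx+\sum_{o=1}^Jf(x_o)^2 .
$$

Define
$$
\Lambda=(J+1)^3\ell^3,\qquad B_p=\|(I-P_{S_0})\mu\|^2+r,\qquad
\iota_p=\sum_{i,j}|EZ_i^4-3|\,U_{ij}^4,
$$
$$
t_p=\Lambda^2+\min\{N\Lambda\ell^2,\ (B_p\Lambda^2\ell^4)^{1/3}\}.
$$

**CONDITION (D.4)** *$(t_p+\iota_p)/\xi_p\to0$.*

**CONDITION (D.5)** *One candidate contains all the others, $\rho\to0$, and $\rho r/\xi_p\to0$.*

**REMARK 3.1** Condition (D.1) holds if the intercept-only model is a candidate. Under (D.2), the errors $\epsilon_j$ are heteroskedastic, and they are in general dependent unless $Y$ is normal. Condition (D.3) involves only the known matrix $A$ and the degree $d$, and Section 5 gives a simple test for it.

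For bounded $J$, the requirement $t_p/\xi_p\to0$ is exactly (1.1). The term $\iota_p$ vanishes under normality, and is bounded if all entries of $U$ are $O(p^{-1/2})$. Condition (D.5) is needed only for $\widehat\Omega$. When one candidate contains the others, its two limits follow from Conditions (C.4) and (C.6) of ZZMZ.

**THEOREM 3.1** *Suppose that Conditions (D.1)–(D.4) hold.*

*(a) If $\check\Omega=\widetilde\Omega$, then*
$$
\frac{L_p(\widehat w)}{\inf_{w\in\mathcal H_p(N)}L_p(w)}
=1+O_P\Big(\sqrt{t_p/\xi_p}+\iota_p/\xi_p\Big).
$$

*(b) If $\check\Omega=\widehat\Omega$ and (D.5) also holds, this ratio converges to one in probability.*

*Both statements remain true, without (D.1), if $\widetilde{\mathcal H}_p(N)$ replaces $\mathcal H_p(N)$ in the ratio and in the definition of $\widehat w$.*

With $N=M$, part (b) is the conclusion of Theorems 3.1 and 3.2 of ZZMZ for their own estimator. Their Conditions (C.3) and (C.7), which limit $M$, are no longer needed, nor is their Condition (C.8), $r/\xi_p\to0$. Part (a) also removes all leverage conditions. With $N=1$, the theorem says that Mallows selection over all subsets of powers is efficient without any inflation of the penalty.

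The price is (D.2), (D.3) and the bound on $\iota_p$. Thus Theorem 3.1 does not replace the earlier theorems for a few candidates with heavy-tailed errors. It is proved in Appendix A.2.

### 3.2. Necessity of a logarithmic threshold

**THEOREM 3.2** *Let the network be the cycle, $Y$ normal and $d=\lfloor\sqrt p\rfloor$. For every $H>1$ there are $c_1,c_2>0$ such that, for all large $p$, one can choose a base set $S_0$ and a finite family of covariance matrices, each a polynomial in $A$ with eigenvalues in $[1,2]$, with the following properties. When all supersets of $S_0$ in $\{0,\dots,d\}$ are candidates, then for every $N$:*

*(a) every member of the family has $c_1\log p\le\xi_p\le c_2\log p$;*

*(b) for every estimator $\check\Sigma$, some member of the family satisfies*
$$P\Big\{\|\check\Sigma-\Sigma\|_F^2\ge H\inf_{\mathcal H_p(N)}L_p\Big\}\ge\tfrac14 .$$

For bounded $N$ and $J$, the exponent 6 in (1.1) therefore cannot be replaced by any number below 1, whichever estimator is used. The proof is in Appendix A.3.

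## 4. THE EFFECTIVE NUMBER OF CANDIDATE MODELS

**THEOREM 4.1** *Under Condition (D.3), for all large $p$, the subsets of $\{0,\dots,d\}$ can be divided into at most $\exp\{C(J+1)^3\log^3p\}$ classes such that $\|P_S-P_{S'}\|\le1/p$ whenever $S$ and $S'$ belong to the same class. The constant $C$ depends only on $c$.*

For orthogonal regressors, by contrast, any two distinct subset projections are at distance one, so $2^{d+1}$ classes are needed.

The proof, in Appendix A.1, uses four classical tools.

- Spans of monomials are described by Blaschke products (Nikolski, 1986; see Agler and McCarthy, 2022, for limits of such spans).
- We compress these products by the multipole expansion of Greengard and Rokhlin (1987).
- Outlying eigenvalues, such as the eigenvalue 1 of an expander, are handled by variation diminishing (Karlin, 1968).
- The resulting functions are approximated by piecewise polynomials. Gao et al. (2010) give a related entropy bound for completely monotone functions.

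## 5. EXAMPLES

**LEMMA 5.1** *Let $b\in[1/p,1]$, and let $x_1,\dots,x_J$ be the distinct eigenvalues of $A$ outside $[-b,b]$. Suppose that every $\theta\in[0,\pi]$ is within $1/(2d)$ of $\arccos(\lambda_j/b)$ for some $|\lambda_j|\le b$. Then (D.3) holds with $c=2$.*

The proof is in Appendix A.4.

**Cycles and tori.** On the torus with $p=n^\nu$ nodes and fixed dimension $\nu$, the eigenvalues include every $\cos(2\pi j/n)$. Hence (D.3) holds with $b=1$ and $J=0$ for $d\le n/7$. With the real Fourier basis as $U$, we have $\iota_p=O(1)$.

On the cycle, Theorem 3.1(a) thus covers all $2^{\lfloor p/7\rfloor}$ subsets with unrestricted weights once $\xi_p\gg p^{1/3}\log^{10/3}p$. There the remainders $\sqrt{pd}$ and $d$ are both of order $p$, and so give no optimality statement. The candidate spaces on the cycle consist of trigonometric polynomials of degree at most $d$, so $\rho\le(2d+1)/p$. Part (b) therefore applies if also $d^2=o(p\xi_p)$.

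**Random regular graphs.** Fix the degree $\nu\ge3$ and a small $a>0$. Huang et al. (2024, Theorem 1.1) imply that, with probability tending to one, every eigenvalue other than 1 is within $p^{-2/3+a}$ of the corresponding quantile of the Kesten–McKay law. That law is supported on $|x|\le2\sqrt{\nu-1}/\nu$, and its quantiles leave gaps of order at most $p^{-2/3}$ there.

Take $b=\max_{j\ge2}|\lambda_j|$, where $\lambda_1=1$, and $J=1$. Since $\arccos$ is Hölder continuous of order $1/2$, Lemma 5.1 applies for $d\le p^{1/3-a}$.

**A smooth covariance function.** Take a cycle or a regular graph as above. Let $Y$ be normal with $\Sigma=f(A)$, where $f$ is positive and twice continuously differentiable on $[-1,1]$. Let $d=\lfloor p^{3/10}\rfloor$ and $S_0=\{0,\dots,\lfloor p^{1/6}\rfloor\}$, and use all supersets of $S_0$ with unrestricted weights.

By Jackson's theorem, the full model of degree $k$ has squared bias $O(pk^{-4})$. Hence $B_p=O(p^{1/3})$ and $\xi_p=O(p^{1/5})$. Also $\xi_p\gtrsim p^{1/6}$, because $P(w)$ is the identity on the base space. So (D.2)–(D.4) hold, although $\xi_p$ is polynomially smaller than $\log M\asymp r\asymp p^{3/10}$.

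## 6. CONCLUDING REMARKS

For networks satisfying (D.3) with a bounded number of outliers, the exponentially many subsets of adjacency powers behave like a quasi-polynomial number of models. This yields asymptotic optimality with no restriction on $M$.

We do not know whether Theorem 4.1 extends to spectra with an asymmetric bulk or with wide gaps inside the bulk. We have not determined the exact logarithmic exponent for bounded $N$, and we do not claim that the exponent $1/3$ in (1.1) is sharp for these models. Our results are statistical, and give no fast algorithm for minimizing the criterion over exponentially many candidates.

## APPENDIX: PROOFS

Throughout, $p$ is large and $C$ denotes constants that may change from line to line.

### A.1. Proof of Theorem 4.1

The lower bound in (D.3) forces $d<p$. Fix $D>0$, to be chosen last, and put $\eta=p^{-D}$. In this subsection $C$ may depend on $D$. We call a quantity *small* if it is at most $p^{C_0}\eta$, where $C_0$ is an absolute constant independent of $D$.

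For $\phi\in L^2(\mathbf R)$, write $\hat\phi(z)=\int\phi(t)e^{-zt}dt$ on the imaginary axis. By the Paley–Wiener theorem, $L^2(\mathbf R_+)$ corresponds to the Hardy space $H^2$ of the right half-plane. Put $a_s=s+1/2$, and for $T\subset\{0,\dots,d\}$ define
$$
E_T=\operatorname{span}\{e^{-a_st}1_{t>0}:s\in T\},\qquad
\Theta_T(z)=\prod_{s\in T}\frac{z-a_s}{z+a_s}.
$$
Since $|\Theta_T|=1$ on the imaginary axis, multiplication of the transform by $\Theta_T$ is a unitary operator $\mathcal U_T$ on $L^2(\mathbf R)$.

A function $\phi\in L^2(\mathbf R_+)$ is orthogonal to $E_T$ exactly when $\hat\phi(a_s)=0$ for all $s\in T$, that is, when $\hat\phi\in\Theta_TH^2$. Hence the projection onto $E_T$ is
$$
\Pi_T=\Pi_+-\mathcal U_T\Pi_+\mathcal U_T^*, \tag{A.1}
$$
where $\Pi_+$ is multiplication by $1_{t>0}$.

We also need the bound
$$
\sup_{t>0}|\phi(t)|\le p\|\phi\|\qquad(\phi\in E_T). \tag{A.2}
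$$
The functions with transforms $\sqrt{2a_s}\,(z+a_s)^{-1}\Theta_{T\cap[0,s)}(z)$, $s\in T$, form an orthonormal basis of $E_T$, and their values at $0+$ are $\sqrt{2a_s}$. As $\sum_s2a_s\le(d+1)^2$, this gives (A.2) at $0+$. Left shifts map $E_T$ into itself without increasing the norm, which gives (A.2) at every $t$.

**LEMMA A.1** *The sets $T$ can be divided into $\exp(C\ell^3)$ classes within which $\Theta_T-\Theta_{T'}$ is small on the imaginary axis, in both the supremum norm and the $L^2$ norm.*

*Proof.* Divide the exponents into the $O(\ell)$ cells $I_i=\{s:2^{i-1}\le a_s<2^i\}$, $i\ge0$. Put $\gamma_i=3\cdot2^{i-2}\le2p$. For $s\in I_i$, the number $y_s=(a_s-\gamma_i)/\gamma_i$ satisfies $|y_s|\le1/3$. For imaginary $z$,
$$
z+a_s=(z+\gamma_i)(1+y_s\zeta_i),\qquad \zeta_i=\frac{\gamma_i}{z+\gamma_i},\qquad|\zeta_i|\le\frac{2p}{|z+2p|}\le1 .
$$
A logarithm of $\prod_{s\in T}(z+a_s)$ is therefore
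$$
F_T(z)=\sum_i\Big\{|T\cap I_i|\log(z+\gamma_i)+\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\sigma_{ij}\zeta_i^j\Big\},\qquad
\sigma_{ij}=\sum_{s\in T\cap I_i}y_s^j ,
$$
and $|\sigma_{ij}|\le p3^{-j}$.

Let $j_0=\lceil\log_3(p/\eta)\rceil$. Label $T$ by the counts $|T\cap I_i|$ and the integers $\lfloor\sigma_{ij}/\eta\rfloor$, $j\le j_0$. A label has $O(\ell^2)$ entries, each with at most $p^C$ values. For sets with the same label,
$$|F_T-F_{T'}|\le\sum_i|\zeta_i|(j_0+1)\eta\le C\ell^2\eta\,\frac{2p}{|z+2p|}.$$
Since $z-a_s=-\overline{z+a_s}$, we have $\Theta_T=(-1)^{|T|}\exp(-2\mathrm i\operatorname{Im}F_T)$. Thus $|\Theta_T-\Theta_{T'}|\le2|F_T-F_{T'}|$, and both claims follow. $\square$

**LEMMA A.2** *Let $m=\lceil\log_2(p^4/\eta)\rceil$ and $n\le(p+1)^2$. Consider the functions $\phi$ on $[-\ell,0]$ with $|\phi|\le p^4$ whose domain splits into at most $n$ intervals, inside each of which $\phi$ is smooth and $\phi^{(m+1)}$ does not change sign. They can be divided into $\exp(Cn\ell^3)$ classes of small $L^2$ diameter.*

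*Proof.* Let $I$ be one of the intervals, and suppose $[x-\theta,x+\theta]$ lies in its interior. The $m$th forward and backward difference quotients at $x$ with step $\theta/m$ are averages of $\phi^{(m)}$ on the two sides of $x$. Since $\phi^{(m)}$ is monotone, $\phi^{(m)}(x)$ lies between them. Hence
$$|\phi^{(m)}(x)|\le p^4(2m/\theta)^m .$$

Call a dyadic interval $Q\subset I$ good if $|Q|\ge\eta^2$ and $\operatorname{dist}(Q,\partial I)\ge11|Q|$. On a good $Q$, use the last bound with $\theta=2\mathrm e|Q|$, together with $m!\ge(m/\mathrm e)^m$. It shows that the Taylor polynomial of degree $m-1$ at the midpoint approximates $\phi$ within $p^42^{-m}\le\eta$.

The maximal good intervals are disjoint, and they cover all points at distance at least $24\eta^2$ from $\partial I$. Each is within $23|Q|$ of $\partial I$, so there are $O(1)$ of each length. Over all $I$, there are at most $Cn\ell$ of them.

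Label $\phi$ by these intervals and by the coefficients of their Taylor polynomials in the rescaled Legendre basis, rounded to multiples of $\eta/m$. Each interval and each coefficient has at most $p^C$ possible values, and $m=O(\ell)$. So there are $\exp(Cn\ell^3)$ labels. Two functions with the same label differ by at most $4\eta$ outside a set of measure $48n\eta^2$, and by at most $2p^4$ on that set. $\square$

The next lemma deals with the outliers. Its difficulty is that evaluation at an outlier may have norm exponential in $d$, so Lemma A.1 cannot be applied by perturbation.

**LEMMA A.3** *Fix $\tau_1,\dots,\tau_J\in(0,\ell]$. For a set $T$ and $u\in[-1,1]^J$, let $g$ be the element of $E_T$ with*
$$\hat g(a_s)=\sum_ou_oe^{\tau_oa_s}\qquad(s\in T).$$
*The pairs $(T,u)$ with $\|g\|\le1$ can be divided into $\exp\{C(J+1)^2\ell^3\}$ classes within which $\|g-g'\|$ is small.*

*Proof.* We may assume that $T$ is nonempty.

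*Step 1: a representation.* Put $h=\mathcal U_T^*g$. Then $\hat h=\hat g/\Theta_T$ is rational, vanishes at infinity, and has at most simple poles, at the points $a_s$. The function with transform $(z-a)^{-1}$ is $-e^{at}1_{t<0}$. Partial fractions therefore give
$$
h(t)=-1_{t<0}\sum_ou_oK_T(t+\tau_o),\qquad K_T(v)=\sum_{s\in T}\frac{e^{a_sv}}{\Theta_T'(a_s)} .
$$
Let $K_T^-=K_T1_{v<0}$ and $K_T^+=K_T1_{v\ge0}$. Then $h=-h_1-h_2$, where
$$
h_1(t)=1_{t<0}\sum_ou_oK_T^+(t+\tau_o),\qquad h_2(t)=\sum_ou_oK_T^-(t+\tau_o).
$$

Again by partial fractions, $K_T^-$ has transform $1-1/\Theta_T$. Its modulus on the imaginary axis is at most $\sum_s2a_s/|z-a_s|$, so $\|K_T^-\|\le\sum_s\sqrt{2a_s}\le p^{3/2}$. The reflections of $h$ and $K_T^-$ belong to $E_T$. By (A.2), $|h|\le p$ and $|h_2|\le Jp^{5/2}$. Hence $|h_1|\le p^4$. Also, $h_1$ is supported in $[-\ell,0]$.

*Step 2: sign changes.* Expand at infinity:
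$$
\frac1{\Theta_T(z)}=\prod_{s\in T}\frac{1+a_s/z}{1-a_s/z}=\sum_{n\ge0}\beta_nz^{-n}.
$$
Comparison with the partial fraction expansion gives $K_T^{(n)}(0)=\beta_{n+1}$.

Consider sequences that vanish at all sufficiently negative indices. Convolution with $\beta$ does not increase their number of sign changes. Indeed, it is a composition of two kinds of maps, each with $a>0$.

- The map $y_n\mapsto y_n+ay_{n-1}$ inserts a positive combination between each pair of neighbours and then deletes the original terms. Neither operation creates a sign change.
- The map $y_n\mapsto\sum_{i\ge0}a^iy_{n-i}$ takes partial sums of $a^{-n}y_n$, up to positive factors. Partial sums starting from zero have no more sign changes than their increments.

The points $-\tau_o$ cut $[-\ell,0]$ into at most $J+1$ intervals. On one of them, with left end $t_0$,
$$h_1(t_0+v)=\sum u_oK_T(v+v_o),$$
where the sum is over those $o$ with $v_o=t_0+\tau_o\ge0$. The right side is entire in $v$, and its $n$th derivative at zero is
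$$
\sum_{i\ge0}\beta_{n+i+1}y_i,\qquad y_i=\frac1{i!}\sum u_ov_o^i . \tag{A.3}
$$

A nonzero real exponential sum with at most $J$ terms has at most $J-1$ real zeros. So $(y_i)_{i\ge1}$ has at most $J-1$ sign changes, and $(y_i)_{i\ge0}$ has at most $J$. The sequence (A.3) is part of the convolution of $\beta$ with the reversed sequence $y$. Truncating $y$ and passing to the limit shows that (A.3) has at most $J$ sign changes in $n$.

Apply Descartes' rule of signs to the Taylor polynomials and pass to the limit again. Every derivative of $h_1$ then has at most $J$ sign changes on the interval. Hence $h_1$ satisfies the assumptions of Lemma A.2 with $n=(J+1)^2$.

*Step 3: labels.* Label $(T,u)$ by the class of $T$ in Lemma A.1, the integers $\lfloor u_o/\eta\rfloor$, and the class of $h_1$ in Lemma A.2. The number of labels is as claimed.

For equal labels, $\|h_1-h_1'\|$ is small. By Plancherel's identity and Lemma A.1, $\|K_T^--K_{T'}^-\|$ is small, and therefore so is $\|h_2-h_2'\|$. Finally, $\|h\|\le1$ gives
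$$\|g-g'\|\le\|\mathcal U_T-\mathcal U_{T'}\|+\|h-h'\| ,$$
which is small. $\square$

*Proof of Theorem 4.1.* Let $f_0$ and $f_1$ be the even and odd parts of a polynomial $f$. The map
$$
f\mapsto\big(e^{-t/2}f_0(be^{-t}),\ e^{-t/2}f_1(be^{-t}),\ (f(x_o))_{o\le J}\big)
$$
is an isometry from the norm $\|\cdot\|_*$ into $L^2(\mathbf R_+)\oplus L^2(\mathbf R_+)\oplus\mathbf R^J$.

Let $S^0$ and $S^1$ be the even and odd elements of $S$, and put $E=E_{S^0}\oplus E_{S^1}$. The image $\mathcal V_S$ of $\operatorname{span}\{x^s:s\in S\}$ is the graph of the linear map $\Gamma:E\to\mathbf R^J$ that sends $e^{-a_st}$, in the component given by the parity of $s$, to $((x_o/b)^s)_o$.

The orthogonal complement of $\mathcal V_S$ in $E\oplus\mathbf R^J$ is $\{(-\Gamma^*v,v):v\in\mathbf R^J\}$. Choose an orthonormal basis $\psi_1,\dots,\psi_J$ of this complement. The projection onto $\mathcal V_S$ is then
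$$
\Pi_{S^0}\oplus\Pi_{S^1}\oplus I_J-\sum_{i=1}^J\psi_i\psi_i^* . \tag{A.4}
$$

Write one basis vector as $(-g_0,-g_1,v)$. For $j=0,1$, the function $g_j$ satisfies the assumptions of Lemma A.3 with
$$T=S^j,\qquad\tau_o=\log(|x_o|/b)\in(0,\ell],\qquad u_o=v_o\operatorname{sign}(x_o)^je^{-\tau_o/2}.$$

Label $S$ by the classes of $S^0$ and $S^1$ in Lemma A.1. For each basis vector, add the integers $\lfloor v_o/\eta\rfloor$ and the two classes from Lemma A.3. There are $\exp\{C(J+1)^3\ell^3\}$ labels. By (A.1) and (A.4), equal labels give projections onto $\mathcal V_S$ and $\mathcal V_{S'}$ at distance at most $p^{C_0}\eta$.

For such $S$ and $S'$, every polynomial $f$ with exponents in $S$ has an approximation $\tilde f$ with exponents in $S'$ satisfying $\|f-\tilde f\|_*\le p^{C_0}\eta\|f\|_*$. By (D.3),
$$\|f(A)-\tilde f(A)\|_F\le p^{C_0+2c}\eta\|f(A)\|_F .$$
This means that $\|(I-P_{S'})P_S\|\le p^{C_0+2c}\eta$, and the same holds with $S$ and $S'$ exchanged. Since $P_S-P_{S'}=(I-P_{S'})P_S-P_{S'}(I-P_S)$, the choice $D=C_0+2c+2$ completes the proof. $\square$

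### A.2. Proof of Theorem 3.1

Constants now depend only on $K$ and $c$. Put $W=U^TZ$, so that $\epsilon_j=\mu_j(W_j^2-1)$. The matrix $Q=(U_{ij}^2)$ is doubly stochastic, so $\|Q\|\le1$. Expanding fourth moments gives
$$
\Omega=2\operatorname{diag}(\mu_j^2)+\Delta,\qquad
\Delta=\operatorname{diag}(\mu)\,Q^T\operatorname{diag}(EZ_i^4-3)\,Q\operatorname{diag}(\mu). \tag{A.5}
$$
Thus $\|\Omega\|\le C$ and $\xi_p\le Cp$. Writing $\Delta$ as a sum of rank-one matrices shows that $\Delta$ and its diagonal part have nuclear norm at most $C\iota_p$.

**LEMMA A.4** *Let $q\ge2$, $a\in\mathbf R^p$, and let $G$ be symmetric. Each of the following holds with probability at least $1-2e^{-q}$:*
$$|a^T\epsilon|\le C(\sqrt q\,\|a\|+q\|a\|_\infty), \tag{A.6}$$
$$|a^T\epsilon|\le C\sqrt q\,(1+\|\epsilon\|_\infty)\|a\|, \tag{A.7}$$
$$|\epsilon^TG\epsilon-\operatorname{tr}(G\Omega)|\le C(\sqrt q\,\|G\|_F+q^2\|G\|). \tag{A.8}$$

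*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|Z^THZ-\operatorname{tr}H|\le C(\sqrt q\|H\|_F+q\|H\|)$ with probability at least $1-2e^{-q}$. Taking $H=U\operatorname{diag}(a_j\mu_j)U^T$ gives (A.6).

At most $q$ entries of $a$ exceed $\|a\|/\sqrt q$ in modulus, and they contribute at most $\sqrt q\|a\|\|\epsilon\|_\infty$. Applying (A.6) to the other entries gives (A.7).

For (A.8) we use Adamczak and Wolff (2015, Theorem 1.4). For a polynomial $F$ of degree at most four in independent, uniformly sub-Gaussian variables, it states that
$$
\|F(Z)-EF(Z)\|_{L^q}\le C\sum_{k=1}^4\sum_{\mathcal J}q^{|\mathcal J|/2}\|E\nabla^kF(Z)\|_{\mathcal J}.
$$
Here $\mathcal J$ runs over the partitions of $\{1,\dots,k\}$, and $\|\cdot\|_{\mathcal J}$ is the supremum of the contraction with one unit tensor per block. These norms are invariant under orthogonal changes of coordinates and do not increase when the partition is refined. With one block, the norm is the Frobenius norm.

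Take $F=\epsilon^TG\epsilon=\sum_{j,l}\bar G_{jl}(W_j^2-1)(W_l^2-1)$, where $\bar G_{jl}=\mu_j\mu_lG_{jl}$, and differentiate in $W$.

- We have $E\partial_jF=4\sum_l\bar G_{jl}\sum_iQ_{il}U_{ij}EZ_i^3$. As $\|Q\|\le1$, this is at most $C$ times the norm of row $j$ of $\bar G$. Hence $\|E\nabla F\|\le C\|G\|_F$.
- We have $E\nabla^2F=8\operatorname{diag}(\bar G_{jj})$ and $E\nabla^3F=0$.
- The tensor $\nabla^4F$ is 8 times a sum of three index permutations of $\bar G_{ik}\delta_{ij}\delta_{kl}$. The latter has Frobenius norm $\|\bar G\|_F$. Its norms for partitions of types $\{12\}\{34\}$, $\{13\}\{24\}$ and $\{1\}\{234\}$ are at most $\|\bar G\|$, $\max|\bar G_{ik}|$ and the largest row norm of $\bar G$, respectively. So every norm with two or more blocks is at most $\|\bar G\|$.

Markov's inequality now gives (A.8). $\square$

As in Li (1987), we compare the criterion, the loss and the risk uniformly in $w$. Suppressing $w$ and the subscript $p$, define
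$$
T_1=\epsilon^Te,\qquad T_2=\epsilon^TPe,\qquad T_3=\epsilon^TP\epsilon-\operatorname{tr}(P\Omega),
$$
$$
T_4=\epsilon^TP^2\epsilon-\operatorname{tr}(P^2\Omega),\qquad T_5=\operatorname{tr}\{P(\check\Omega-\Omega)\}.
$$
Then
$$
L-R=T_4-2T_2,\qquad\widehat C-\|\epsilon\|^2-L=2T_1-2T_3+2T_5. \tag{A.9}
$$
By (A.5) and $\iota_p=o(\xi_p)$, throughout $\widetilde{\mathcal H}_p(N)$,
$$
\|e\|^2+\operatorname{tr}P^2\le CR. \tag{A.10}
$$

*Step 1: reduction.* Choose one candidate from each class of Theorem 4.1 that contains a candidate, and move all weights to these representatives. This preserves $\widetilde{\mathcal H}_p(N)$ and changes $P(w)$ by at most $1/p$.

Say that we are in the *sparse case* if the minimum in $t_p$ equals $N\Lambda\ell^2$. Then $N\le Cp$ by (D.4). In this case we also round the weights to multiples of $1/(pN)$, keeping their sum and not enlarging their support. This changes $P(w)$ by at most $2/p$ and leaves at most $\exp(CN\Lambda)$ weight vectors.

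The quantities $\|V\|^2$, $\|\mu\|^2$, $\operatorname{tr}\Omega$ and $\operatorname{tr}\check\Omega$ are all $O_P(p)$. So these replacements change $L$, $R$ and $\widehat C$ by $O_P(1)$, uniformly in $w$. It is therefore enough to treat the reduced weights, which involve at most $\exp(C\Lambda)$ models.

By (A.6), $\|\epsilon\|_\infty\le C\ell$ with probability tending to one. We apply Lemma A.4 with $q$ a large multiple of $\Lambda$, simultaneously for all representatives or pairs of representatives. The resulting bounds hold with probability tending to one.

*Step 2: quadratic terms.* The matrix $(P_mP_l+P_lP_m)/2$ has operator norm at most one and squared Frobenius norm at most $\operatorname{tr}(P_mP_l)$. By (A.8), Jensen's inequality and (A.10),
$$
|T_4|\le C\sum_{m,l}w_mw_l\Big[\{\Lambda\operatorname{tr}(P_mP_l)\}^{1/2}+\Lambda^2\Big]\le C(\sqrt{\Lambda R}+\Lambda^2).
$$

Let $D_m$ be the diagonal part of $P_m$, so that $\|D_m\|_F^2\le k_m$ and $\|D_m\|\le1$. For the moment let $\check\Omega$ be either $\widetilde\Omega$ or the infeasible $\Omega^\circ=\operatorname{diag}(\epsilon_j^2)$. By (A.5), $E\check\Omega-\Omega$ has nuclear norm at most $C\iota_p$.

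Use $V_j^2=\epsilon_j^2+2\mu_j\epsilon_j+\mu_j^2$. Applying (A.8) to $P_m$ and $D_m$, and (A.6) to $D_m\mu$, gives
$$
|T_3|+|T_5|\le C\Big(\sqrt\Lambda\sum_mw_m\sqrt{k_m}+\Lambda^2+\iota_p\Big).
$$
We have $\sum_mw_m^2k_m\le\operatorname{tr}P^2$ and $\sum_mw_mk_m=\operatorname{tr}P\le(r\operatorname{tr}P^2)^{1/2}$. The Cauchy–Schwarz inequality and (A.10) then yield
$$
\sum_mw_m\sqrt{k_m}\le C\min\{(NR)^{1/2},(rR)^{1/4}\}.
$$

*Step 3: linear terms.* In the sparse case, apply (A.7) to $e(w)$ and $P(w)e(w)$ for every reduced $w$, with $q$ a large multiple of $N\Lambda$. This gives
$$|T_1|+|T_2|\le C(N\Lambda\ell^2R)^{1/2}.$$

Otherwise, apply (A.7) to $e_l=(I-P_l)\mu$ and $P_me_l$. This gives $|T_1|+|T_2|\le C\sqrt\Lambda\,\ell\sum_lw_l\|e_l\|$. Since $e$ is orthogonal to the base space,
$$
\sum_lw_l\|e_l\|^2=\mu^Te=\{(I-P_{S_0})\mu\}^Te\le(B_pR)^{1/2}.
$$
Hence $|T_1|+|T_2|\le C(B_p\Lambda^2\ell^4R)^{1/4}$.

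*Step 4: part (a).* Recall that $r\le B_p$ and $R\ge\xi_p\ge t_p$. Steps 1–3 and (A.9) show that
$$
\delta:=\sup_{\widetilde{\mathcal H}_p(N)}\frac{|L-R|+|\widehat C-\|\epsilon\|^2-R|}R
=O_P\Big(\sqrt{t_p/\xi_p}+\iota_p/\xi_p\Big).
$$
For every feasible $w$, the definition of $\widehat w$ gives $(1-\delta)R(\widehat w)\le(1+\delta)R(w)+1$. On the event $\delta<1$, therefore,
$$
\frac{L(\widehat w)}{L(w)}\le\frac{(1+\delta)(1+\delta+\xi_p^{-1})}{(1-\delta)^2}.
$$
This argument applies to any nonempty feasible subset of $\widetilde{\mathcal H}_p(N)$, even a random one. Condition (D.1) serves only to make $\mathcal H_p(N)$ nonempty.

*Step 5: part (b).* Since Step 2 covers $\Omega^\circ$, it remains to compare $\widehat\Omega$ with $\Omega^\circ$. Write $V-P_*V=\epsilon+u$, where $u=e_*-P_*\epsilon$ and $e_*=(I-P_*)\mu$. Then
$$
\operatorname{tr}\{P(\widehat\Omega-\Omega^\circ)\}=\sum_mw_m\big(u^TD_mu+2\epsilon^TD_me_*-2\epsilon^TD_mP_*\epsilon\big).
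$$
The largest model contains the others, so $\operatorname{rank}P_*=r$ and $\|e_*\|^2\le R(w)$ for every $w$. We bound the three terms in turn.

- Since $E\|P_*\epsilon\|^2\le Cr$, we have $u^TD_mu\le\rho\|u\|^2\le\rho R+O_P(\rho r)$.
- By (A.6), $|\epsilon^TD_me_*|\le C\Lambda\sqrt R$.
- The symmetric part of $D_mP_*$ has nuclear norm at most $\rho r$, Frobenius norm at most $\rho\sqrt r$ and operator norm at most one. By (A.8), $|\epsilon^TD_mP_*\epsilon|\le C(\rho r+\Lambda^2)$.

All three are $o_P(R)$ uniformly, by (D.4) and (D.5). Hence $\delta=o_P(1)$, and Step 4 applies. $\square$

### A.3. Proof of Theorem 3.2

On the cycle, $\lambda_j=\cos(2\pi j/p)$. For even $s$ with $2\le s<p$,
$$
p^{-1}\sum_j\lambda_j^s=2^{-s}\binom s{s/2}\in[(2s)^{-1/2},s^{-1/2}].
$$
Let $s_i=10^{4i}$ for $1\le i\le n=\lfloor\log d/\log10^4\rfloor$, and let $v_i$ be the vector $(\lambda_j^{s_i})_j$ normalized to unit length. The display gives $0\le v_i^Tv_l\le2\cdot10^{-|i-l|}$. So the Gram matrix of the $v_i$ has eigenvalues in $[1/2,3/2]$. The entries of the $v_i$ are nonnegative and $O(p^{-3/8})$.

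Fix an integer $a>4$, and form $k=\lfloor n/a\rfloor$ disjoint groups of $a$ indices. Consider the sets $T$ that contain one index from each group. At most $2^ka^{k/2}$ of them differ from a given set in fewer than $k/2$ groups. Greedy selection therefore gives a family $\mathcal T$ of at least $(\sqrt a/2)^k$ sets, any two of which differ in at least $k/2$ groups.

Put $\theta^2=\log(\sqrt a/2)/6$ and
$$\mu_T=\mathbf 1+\theta\sum_{i\in T}v_i .$$
For large $p$ its entries lie in $[1,2]$. For distinct members of $\mathcal T$,
$$\theta^2k/2\le\|\mu_T-\mu_{T'}\|^2\le3\theta^2k .$$

Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the Kullback–Leibler divergence between two of the corresponding normal laws is at most $\|\mu_T-\mu_{T'}\|^2/2\le\frac14\log|\mathcal T|$. By Fano's inequality, any rule for identifying $T$ has maximal error probability at least $3/4-\log2/\log|\mathcal T|\ge1/2$. Hence every estimator satisfies, for some $T$,
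$$P\{\|\check\Sigma-\Sigma\|_F^2\ge\theta^2k/8\}\ge1/2 .$$

Take $S_0=\{0,\dots,k-1\}$. We have $2I\preceq\Omega\preceq8I$, and $P(w)$ is the identity on the base space, so $\xi_p\ge2k$. The candidate $S_0\cup\{s_i:i\in T\}$ is unbiased and has risk at most $16k$. This proves (a).

By Markov's inequality, this candidate has loss at most $64k$ with probability at least $3/4$. On that event each fitted eigenvalue is within $(64k\rho)^{1/2}$ of the truth. This is $o(1)$ because $\rho\le(2d+1)/p$, so the fit is positive-definite. Choosing $a$ so that $\theta^2/512\ge H$ proves (b). $\square$

### A.4. Proof of Lemma 5.1

Let $F=\max_{|x|\le b}|f(x)|$. By Bernstein's inequality, the derivative of $\theta\mapsto f(b\cos\theta)$ is bounded by $dF$. The spacing assumption then gives $F\le2\max_{|\lambda_j|\le b}|f(\lambda_j)|$. Consequently $\|f\|_*\le2\|f(A)\|_F$, which also forces $d<p$.

Expansion in Legendre polynomials gives $F^2\le(d+1)^2(2b)^{-1}\int_{-b}^bf^2$. Hence
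$$\|f(A)\|_F^2\le p(d+1)^2\|f\|_*^2\le p^3\|f\|_*^2 . \qquad\square$$
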